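# MINIMAX EMPIRICAL BAYES AND COMPOUND ESTIMATION OF NORMAL MEANS AFTER DITHERED ROUNDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* For normal errors, Zhang (1997) approached the risk of the Bayes rule truncated at density level $\rho\gg\sqrt{(\log n)/n}$ to within $O((\log n)^{3/2}/(n\rho))$, uniformly in the prior. We show that this speed is unattainable once an independent uniform error of any fixed width $b$ is added. For $\rho=n^{-\alpha}$, $0<\alpha<1/2$, the minimax excess risk is then asymptotic to $b\{\log\min(n\rho^2,\sqrt n)\}^{1/2}/(6\pi n\rho^2)$. With $r\ge2$ uniform errors and $1/3\le\alpha<1$, it is $(n\rho)^{-(2r-2)/(2r-1)}$ up to logarithmic factors. For means with at most $m$ values, $\log n\le m\le\sqrt n$, the minimax regrets in the two cases are $m/\sqrt n$ and $\sqrt{m/n}$ up to logarithmic factors. The lower bounds on the excess risk extend, under moment conditions, to other errors whose characteristic functions have real zeros of finite order.

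*Key words and phrases:* Characteristic function, compound estimation, empirical Bayes, exact constant, minimax lower bound, rounding.

## 1. Introduction

Let $X_j=\theta_j+Z_j$, $1\le j\le n$. The errors $Z_j$ are independent of each other and of the $\theta_j$, and have a known density $p$ with mean zero, finite variance $\sigma^2$ and characteristic function $\psi$. In the empirical Bayes (EB) problem the $\theta_j$ are independent with an unknown common distribution $G$. In the compound problem they are unknown constants with empirical distribution $G$ (Robbins (1951, 1956)). The risk is $R_n=n^{-1}\sum_jE(\hat\theta_j-\theta_j)^2$.

Put $q(z)=-zp(z)$, $f=p*G$ and $h=q*G$. The rule $X_j+s(X_j)$ has risk $\sigma^2-\Gamma(s,G)$, where
$$\Gamma(s,G)=\int(2sh-s^2f).$$
The Bayes rule has $s=h/f$, and the truncated Bayes rule has $s=h/\max(f,\rho)$. Let $J(\rho,G)$ be the value of $\Gamma$ at the latter. We study the minimax excess risk and the minimax regret,
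$$\epsilon_n(\rho)=\inf_{\hat\theta}\sup_G\{R_n-\sigma^2+J(\rho,G)\},\qquad \epsilon_n^*(\mathcal G)=\inf_{\hat\theta}\sup_{G\in\mathcal G}\{R_n-\sigma^2+J(0,G)\}.$$
The first supremum is unrestricted.

For the standard normal density $\varphi$, Zhang (1997) proved
$$\epsilon_n(\rho)=O\{(\log n)^{3/2}/(n\rho)\}\quad\text{if }\rho\sqrt{n/\log n}\to\infty. \tag{1}$$
He deduced that the regret vanishes over the class $\mathcal G_m$ of distributions on at most $m$ points if $m=o(\sqrt{n/\log n})$, and asked whether this range is the best possible. Later work points to much more. For the nonparametric maximum likelihood rule studied by Jiang and Zhang (2009), the mean squared distance from the Bayes rule over $\mathcal G_m$ is at most $m/n$ up to logarithms (Saha and Guntuboyina (2020)). Under support or tail conditions, sharp rates follow from Polyanskiy and Wu (2021), Chen and Wu (2026) and Liu (2026). In particular, Liu obtained the EB regret $(\log n)^{5/2}/n$ for $\mathcal G_{\exp}=\{G:\int e^{|\theta|}dG\le2\}$.

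These results use the identity $h=f'$. For other errors, $h$ is obtained from $f$ through the Fourier multiplier $i\psi'/\psi$ (Raphan and Simoncelli (2011), Torres (2026)), which has poles at the zeros of $\psi$. Such zeros occur in the uniform location problems of Fox (1978) and Nogami (1981). Their effect on density deconvolution was studied by Hall and Meister (2007) and Belomestny and Goldenshluger (2021).

How much of the normal theory survives a small, known change of the error distribution? We show that a single real zero of finite order can destroy (1). For normal errors with uniform components we determine the speed that replaces it. With one component we obtain the exact constant, and Zhang's square-root range for $m$ turns out to be the best possible up to logarithms.

## 2. Estimation of Means after Rounding

Fix $b>0$, let $u$ be the uniform density on $[-b/2,b/2]$, and put
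$$p_r=\varphi*u^{*r},\qquad \psi(t)=e^{-t^2/2}\Big\{\frac{\sin(bt/2)}{bt/2}\Big\}^r.$$
The zeros of $\psi$ are $t_k=2\pi k/b$, $k\ne0$, each of order $r$. The density $p_1$ arises when a $N(\theta,1)$ variable is rounded to a lattice of span $b$ with an independent uniform offset. This is dithered rounding (Schuchman (1964)). Up to scale, $p_r$ describes an average of $r$ such measurements.

Unless stated otherwise, results hold in both the EB and compound problems, and $\rho$ and $m$ may depend on $n$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for large $n$, and $x\approx y$ if also $y\lesssim x$. Constants never depend on $n$, $\rho$, $m$ or $G$.

**Theorem 1.** *Let $p=p_1$ and $n^{\delta-1/2}\le\rho\le n^{-\delta}$ for a fixed $\delta>0$. Then*
$$\epsilon_n(\rho)=(1+o(1))\,\frac{b}{6\pi}\,\frac{\sqrt{\log Q}}{n\rho^2},\qquad Q=\min(n\rho^2,\sqrt n).$$

The proof occupies Sections 4 and 5. The loss of a factor of about $1/\rho$ relative to (1) does not come from estimating $f$, since still $|\psi(t)|\le e^{-t^2/2}$. It arises because an oscillation of $G$ at frequency $t_k$ changes $h$ while leaving $f$ almost unchanged.

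**Theorem 2.** *Let $p=p_r$, $r\ge2$. If $n\rho\to\infty$ and $\rho=o(n^{-(r-1)/(3r-2)})$, then*
$$\epsilon_n(\rho)\approx(n\rho)^{-(2r-2)/(2r-1)}.$$
*The upper bound holds for all $1/n\le\rho\le1$.*

Thus simple zeros do the most harm. At $\rho=n^{-2/5}$, and ignoring logarithms, (1) gives $n^{-3/5}$. One uniform error gives $n^{-1/5}$, two give $n^{-2/5}$, and the exponent returns to $3/5$ as $r\to\infty$.

**Theorem 3.** *Let $p=p_r$.*

(i) *If $r=1$ and $\log n\le m\le\sqrt n$, then $cm/\sqrt n\le\epsilon_n^*(\mathcal G_m)\lesssim m/\sqrt n$ for some $c>0$ and all large $n$.*

(ii) *If $r\ge2$ and $\log n\le m\le n/\log n$, then $\epsilon_n^*(\mathcal G_m)\approx\sqrt{m/n}$.*

(iii) *If $r\ge1$, then $\epsilon_n^*(\mathcal G_{\exp})=n^{-1/2+o(1)}$ in the EB problem.*

The obstruction is not special to rounding.

**Theorem 4.** *Let $p$ be any density with mean zero and finite variance.*

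(i) *Suppose $\psi$ has $N\le\infty$ simple real zeros, $N>0$. If $\rho\to0$ and $n\rho^2\to\infty$, then $\liminf n\rho^2\epsilon_n(\rho)\ge N/6$.*

(ii) *Suppose $r\ge2$, $E|Z_1|^{r+1}<\infty$, and $\psi$ has a real zero of exact order $r$. If $n\rho\to\infty$ and $\rho=o(n^{-(r-1)/(3r-2)})$, then $\liminf(n\rho)^{(2r-2)/(2r-1)}\epsilon_n(\rho)>0$.*

**Example 1.** For $p(z)=(1-c+cz^2)\varphi(z)$, $0<c\le1$, we have $\psi(t)=(1-ct^2)e^{-t^2/2}$. The bound in (i) is $1/3$, however small $c$ is. For the normal density truncated to $[-c,c]$, integration by parts gives $t\psi(t)=C\sin ct+o(1)$ and $t\psi'(t)=Cc\cos ct+o(1)$ as $t\to\infty$. Hence $N=\infty$, however large $c$ is.

Theorems 2 and 3 leave the powers of $\log n$ undetermined. All the results are asymptotic for a fixed $p$. Since $|\psi'(t_k)|=e^{-t_k^2/2}/|t_k|$ for $p_1$, very large samples are needed to see the effect when $b$ is small.

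## 3. Estimation of the Numerator

In this section $p=p_r$ and $1/n\le\rho\le1$. Write $\mathcal Fg(t)=\int e^{itx}g(x)dx$, so that $\mathcal Fq=i\psi'$. Let $F$ be the distribution function of $f$. As in Zhang (1997), $f$ will be estimated with a sinc kernel, here $K(x)=\sin(x\log n)/(\pi x)$. For $0<\eta\le1/2$ define
$$\rho_1=(1-\eta)\rho,\quad D=\max(f,\rho_1),\quad s=h/D,\quad W=(1-f/\rho_1)_+,\quad \Sigma=\int h^2W/\rho_1 .$$
Since $|h|\le f\log n+\sup_{|z|>\log n}|q(z)|$, we have $\|s\|_\infty\lesssim1$ for every $G$.

**Lemma 1.** *For bounded $e$,*
$$\Gamma(s+e,G)=\Gamma(s,G)-\int e^2f+2\int ehW,$$
$$\Gamma(s,G)\ge J(\rho,G)+2\eta\Sigma,\qquad 2\int|eh|W\le\eta\Sigma+\eta^{-1}\int e^2D.$$

**Proof.** The identity follows from $h-sf=hW$. Next, $\Gamma(s,G)-J(\rho,G)$ is the integral of $(h^2/f)\{(1-f/\rho)_+^2-W^2\}$, and the factor in braces is at least $2\eta Wf/\rho_1$. Finally, $2|eh|\le\eta h^2/\rho_1+\rho_1e^2/\eta$. ∎

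At a zero $t$ of order $r$, the iterated integrals of $e^{itz}p(z)$ can be taken from either side:
$$P_j(z)=\int_{-\infty}^z\frac{(z-y)^{j-1}}{(j-1)!}e^{ity}p(y)dy=-\int_z^\infty\frac{(z-y)^{j-1}}{(j-1)!}e^{ity}p(y)dy,\quad 1\le j\le r. \tag{2}$$
The density $p_r$ is symmetric and log-concave, so $p(z+y)\le p(z)p(y)/p(0)$ for $y,z\ge0$. Hence $|P_j|\le Cp$. For $t=t_k$ define
$$A_k(x)=\int P_r(x-\theta)e^{it_k\theta}dG(\theta),\qquad B_k(x)=\int_{-\infty}^xe^{it_ky}f(y)dy .$$
Then, uniformly in $k\ne0$,
$$A_k^{(r-1)}=B_k,\qquad |A_k|+|B_k|\le Cf. \tag{3}$$

Let $t_1\le a\le2\log n$ and $1/n\le\gamma\le1$. Sums over $k$ will extend over the $N$ indices with $0<|t_k|\le a$. Put
$$S(x)=\sum_ke^{-it_kx},\qquad \kappa_0(x)=rS(x)I\{x>0\},\qquad \Lambda(t)=\frac{\psi'(t)}{\psi(t)}-\sum_k\frac r{t-t_k}.$$
Let $\mathcal T$ be $[-\log n,\log n]$ with the intervals $|t-t_k|<\gamma$, $|t_k|>a$, removed. Define the real function $\kappa_1$ by $\mathcal F\kappa_1=i\Lambda I_{\mathcal T}$.

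**Lemma 2.** *We have $(\kappa_0+\kappa_1)*f=h+\beta*G$, where*
$$|\mathcal F\beta(t)|\le C(|t|+N)e^{-t^2/2}I\{t\notin\mathcal T\}.$$
*Moreover $\|\kappa_1\|_\infty\lesssim1$ and $\|\kappa_1\|_2^2+\|\mathcal F\kappa_1\|_\infty\lesssim1/\gamma$.*

**Proof.** By (2) and integration by parts, $\mathcal F(\kappa_0*p)=\sum_k ir\psi(t)/(t-t_k)$. Thus $\beta=(\kappa_0+\kappa_1)*p-q$ has transform $-i\psi\Lambda I_{\mathcal T^c}$. This satisfies the stated bound because $e^{t^2/2}\psi(t)$ is bounded, Lipschitz and zero at each $t_k$.

Also $\psi'/\psi=-t+r\{(b/2)\cot(bt/2)-1/t\}$. Therefore $|\Lambda(t)|\le C(|t|+N)+r/d(t)$, where $d(t)$ is the distance to $\{t_k:|t_k|>a\}$. The remaining bounds follow by integration. ∎

The next inequality exploits multiple zeros. Let $V(B)$ be the supremum of $\sum_j|B(y_j)-B(x_j)|^2$ over nonoverlapping intervals $[x_j,y_j]$.

**Lemma 3.** *Let $r\ge2$, $A\in C^{r-1}(\mathbb R)$ and $B=A^{(r-1)}$. If the complement of a Borel set $\mathcal A$ has finite measure, then for all $\ell>0$,*
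$$\int_{\mathcal A}|B|^2\le C_r\Big\{\ell^{2-2r}\int_{\mathcal A}|A|^2+\ell V(B)\Big\}.$$

**Proof.** We may take $A$ real. Partition the line into intervals $I$ meeting $\mathcal A$ in measure $\ell$. Divide each into $2r$ subintervals meeting $\mathcal A$ in equal measure. In the odd-numbered ones choose $x_1,\dots,x_r$ with $A^2(x_j)\le(2r/\ell)\int_{I\cap\mathcal A}A^2$. These points are at least $\ell/(2r)$ apart.

The mean value theorem for divided differences gives $y\in I$ with $B^2(y)\le C\ell^{1-2r}\int_{I\cap\mathcal A}A^2$. Now sum the inequalities $\int_{I\cap\mathcal A}B^2\le2\ell B^2(y)+2\ell\sup_I|B-B(y)|^2$. ∎

**Proposition 1.** *Put $T(v)=\int\min(f,v)$. There is an estimator such that, for every $G$,*
$$R_n-\sigma^2+J(\rho,G)\lesssim T(n^{-1/2})+1/(n\rho). \tag{4}$$
*If $r\ge2$, the same estimator satisfies, for any numbers $\ell_v\ge1$,*
$$R_n-\sigma^2+J(\rho,G)\lesssim\sum_{v=\rho,2\rho,4\rho,\dots}\Big\{\ell_v^{2-2r}T(v)+\frac{\ell_v}{nv}\Big\}. \tag{5}$$

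**Proof.** Take $\eta=1/2$, $a=2\log n$ and $\gamma=1$. Split the indices into two groups by independent fair coins. With sums over the first group, put
$$\hat f(x)=\frac2n\sum K(x-X_j),\qquad \hat B_k(x)=\frac2n\sum e^{it_kX_j}I\{X_j<x\}.$$
By Plancherel's identity, $E\|\hat f-f\|_2^2\lesssim1/n$.

We also have $EV(\hat B_k-B_k)\lesssim1/n$, by the Rademacher–Menshov argument. Consider the dyadic quantile cells of $F$ down to probability $2^{-j_0}$, where $n\le2^{j_0}<2n$. Every interval is a union of at most two cells of each level and two fragments of finest cells. Thus $V$ is at most $2j_0+4$ times the sum of the squared increments over all cells and the squared total variations over the finest cells. The increments contribute at most $2/n$ per level in expectation, and the total variations contribute $O(1/n)$.

Choose $\hat G$ to minimize $\|f-\hat f\|_2^2+\sum_kV(B_k-\hat B_k)$ to within $1/n$, among finitely supported distributions with rational atoms and weights. The criterion is continuous in $f$ for the $L^1$ norm, so this countable restriction does not change its infimum. Let $\Delta$ denote the value at $\hat G$ minus the value at $G$. Since $\sqrt V$ is a seminorm,
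$$E\|\Delta f\|_2^2+\sum_kEV(\Delta B_k)\lesssim1/n. \tag{6}$$
Let $\hat s$ be the function $s$ of $\hat G$. Use $X_j+\hat s(X_j)$ in the second group, and treat the first group symmetrically.

Let $G^\circ$ be $2/n$ times the sum of the laws of the $\theta_j$ in the second group, with associated $f^\circ,h^\circ$. Then $G^\circ\le2G$, $EG^\circ=G$ and $R_n=\sigma^2-E\Gamma(\hat s,G^\circ)$. With $e=\hat s-s$,
$$\Gamma(s,G^\circ)-\Gamma(\hat s,G^\circ)=\int e^2f^\circ-2\int e(hW+\zeta),\qquad \zeta=h^\circ-h-s(f^\circ-f).$$
Independence of the coins gives $E\|\zeta\|_2^2\lesssim1/n$. By Lemma 1, the excess risk is at most $5E\int e^2D+E\|\zeta\|_2^2/\rho_1$.

Now $|e|\le(|\Delta h|+\|\hat s\|_\infty|\Delta f|)/D$ and $\kappa_0*f=r\sum_ke^{-it_kx}B_k$. Hence Lemma 2 and (6) give
$$R_n-\sigma^2+J(\rho,G)\lesssim\frac1{n\rho}+\max_kE\int\frac{|\Delta B_k|^2}D.$$
By (3), $|\Delta B_k|\le C\min\{f,V(\Delta B_k)^{1/2}\}+C|\Delta f|$. This, (6) and Jensen's inequality give (4).

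For (5), use $1/D\le\sum_v(2/v)I\{f\le v\}$ and apply Lemma 3 to $\Delta A_k$ on $\{f\le v\}$. By (3) and (6), $E\int_{f\le v}|\Delta A_k|^2\lesssim vT(v)+1/n$. ∎

## 4. Proof of Theorem 1 (Part I)

This section proves the lower bound. Here $p$ is any density with mean zero and finite variance. Perturbations with independent signs are a standard device; see Polyanskiy and Wu (2021) and Liu (2026) for normal errors. With a truncated benchmark, we must compare the gain of the benchmark directly with the largest gain available from the data.

**Lemma 4.** *Let $G_0$ be a distribution and $U_1,\dots,U_M$ signed measures of total mass zero with $\sum|U_j|\le\chi G_0$, $\chi\le1/2$. Let $(f_0,h_0)$ and $(f_j,h_j)$ be their convolutions with $(p,q)$, and put $\|g\|^2=\int|g|^2/f_0$. If $\|\sum c_jh_j\|^2\le\sum d_jc_j^2$ for all real $c_j$, then*
$$\epsilon_n(\rho)\ge\frac{2\sum\|h_j\|_2^2}{\rho+4\|f_0\|_\infty}-2\|h_0\|^2-\frac n{(1-\chi)^2}\sum d_j\|f_j\|^2, \tag{7}$$
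*where the sums are over $1\le j\le M$.*

**Proof.** Draw independent fair signs $\omega_j$, and sample the means from $G_\omega=G_0+\sum\omega_jU_j$. Comparison of integrands gives $J(\rho,G)\ge\int h^2/(f+\rho/2)$, and the right side is convex in $G$. So the average of $J(\rho,G)$ is at least the first term of (7). This holds for $G=G_\omega$ and, by Jensen's inequality, for the empirical distribution of the means.

Given $n-1$ of the observations, the remaining mean has distribution $G_0+\sum\bar\omega_jU_j$, where $\bar\omega_j$ is the posterior mean of $\omega_j$. Since $E\bar\omega_j=0$, the average of $\sigma^2-R_n$ is at most
$$(1-\chi)^{-1}\Big(\|h_0\|^2+\sum d_jE\bar\omega_j^2\Big).$$
Revealing the other signs can only increase $E\bar\omega_j^2$. Given them, let $g_\pm$ be the two joint densities of the $n-1$ observations. The second moment of the posterior mean is then
$$\frac12\int\frac{(g_+-g_-)^2}{g_++g_-}\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le\frac{n\|f_j\|^2}{1-\chi},$$
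by subadditivity of squared Hellinger distance. ∎

Fix $0<w_0<1$ and a smooth density $w$ with $w=w_0$ on $[0,1]$, $w(y)\asymp(1+y^2)^{-1}$ and $|w'|\le Cw$. For $L\ge1$ let $G_0$ have density $w(\theta/L)/L$. With $y=x/L$,
$$Lf_0(x)=Ew(y-Z_1/L)=w(y)+O(1/L),\qquad Lf_0(x)\ge c/(1+y^2). \tag{8}$$
Let $|\cdot|_*$ be the norm of $L^2((1+y^2)dy)$. Translation by $z$ has operator norm at most $2(1+|z|)$. Treating $|z|\le1$ and $|z|>1$ separately, we get for $v\in C_c^\infty$
$$|v(\cdot-z)-v|_*\le C|z|,\qquad |v(\cdot-z)-v+zv'|_*\le Cz^2. \tag{9}$$
The first inequality also holds for $w$. Since $Lh_0(x)=-E[Z_1\{w(y-Z_1/L)-w(y)\}]$, it follows that
$$\|h_0\|^2=O(L^{-2}). \tag{10}$$

**Lemma 5.** *For each $n$ take a symmetric set of $N\ge2$ simple zeros of $\psi$, separated by a fixed positive distance, at which $|\psi'|\ge\mu$. Suppose $L\to\infty$ and*
$$L\rho\to\infty,\qquad \frac{L^2}{n\rho^2}\to\infty,\qquad \frac N{L\mu}\to0,\qquad \frac{N^2L}{\mu^2n\rho}\to0. \tag{11}$$
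*Then $\epsilon_n(\rho)\ge(1+o(1))N/(6n\rho^2)$.*

**Proof.** Fix orthonormal real functions $v_1,\dots,v_d\in C_c^\infty(0,1)$. For each selected zero $t>0$ and each $v=v_l$, let
$$g(\theta)=\frac{e^{-it\theta}}{i\psi'(t)L}\Big(v+\frac{iv'}{tL}\Big)(\theta/L).$$
This is a multiple of the derivative of $e^{-it\theta}v(\theta/L)$, so it integrates to zero. From (9), $Ee^{itZ_1}=0$ and $-EZ_1e^{itZ_1}=i\psi'(t)$, we obtain
$$p*g(x)=L^{-2}e^{-itx}(v'+e_1)(x/L),\qquad q*g(x)=L^{-1}e^{-itx}(v+e_2)(x/L),$$
where $|e_1|_*+|e_2|_*\le C/(L\mu)$.

Let the $Nd$ measures $U_j$ have densities $\sqrt2\alpha_l\operatorname{Re}g$ and $\sqrt2\alpha_l\operatorname{Im}g$, where
$$\alpha_l^2=w_0^2L/(n\rho\|v_l'\|_2^2).$$
The last condition in (11) allows $\chi\to0$. By (8) and integration by parts in the oscillatory terms, the Gram matrix of the $h_j/\alpha_l$ for $\|\cdot\|$ differs from $w_0^{-1}$ times the identity by $O(1/(L\mu))$ in each entry. By (11), we may therefore take $d_j\sim\alpha_l^2/w_0$. In the same way, uniformly in $j$,
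$$\|h_j\|_2^2\sim\alpha_l^2/L,\qquad \|f_j\|^2\sim\alpha_l^2\|v_l'\|_2^2/(w_0L^2).$$
The first term of (7) is thus asymptotically twice the last, and (10) is negligible. Hence
$$\epsilon_n(\rho)\ge(1+o(1))\frac{Nw_0^2}{n\rho^2}\sum_{l=1}^d\|v_l'\|_2^{-2}.$$
Finally let $w_0\to1$, let $v_l$ approach $\sqrt2\sin(\pi ly)$ in $H_0^1(0,1)$, and let $d\to\infty$. The sum tends to $\sum_l(\pi l)^{-2}=1/6$. ∎

**Proof of the lower bound in Theorem 1.** Note that $\delta\le1/4$ and $Q\ge n^{2\delta}$. Fix $0<\eta<\delta$ and put
$$L=n^\eta\max(1/\rho,\sqrt n\rho)=n^{1+\eta}\rho/Q,\qquad a^2=\log Q-2\eta\log n.$$
Use the zeros with $|t_k|\le a$. Then $N\sim ab/\pi$, and we may take $1/\mu=a\sqrt Q\,n^{-\eta}$. All four conditions in (11) hold. Apply Lemma 5 and let $\eta\to0$. ∎

## 5. Proof of Theorem 1 (Part II)

Let $p=p_1$ and fix $0<\eta<\delta$. Use the notation of Section 3 with
$$a^2=\log Q+3\eta\log n,\quad \gamma=n^\eta\rho,\quad \lambda=\frac1{n\rho^2},\quad \nu=n^{-\eta}\sqrt\lambda,\quad Y=\int f\min(f,\rho_1).$$
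Then $1/(n\rho)\le n^{-\eta}\lambda$. Define
$$\hat F(x)=\frac1n\sum_lI\{X_l<x\},\qquad \hat f(x)=\frac1n\sum_lK(x-X_l),\qquad \hat D=\max(\hat f,\rho_1),$$
$$\hat h(x)=\frac1n\sum_l\Big[\kappa_1(x-X_l)+S(x-X_l)\{I\{X_l<x\}-\hat F(x)\}\Big],\qquad \hat s=\frac{\hat h}{\hat D}-\nu\hat F .$$
Our estimator is $\hat\theta_j=X_j+\hat s_{[j]}(X_j)$, where $[j]$ means that the term $l=j$ is omitted from all sums.

Subtracting $\hat F$ in $\hat h$ combines inversion from the left and from the right, as van Es (2011) did in uniform deconvolution. The rank shrinkage $-\nu\hat F$ pays for the bias when $\rho>n^{-1/4}$.

Let $\tilde h$ and $\tilde s$ be $\hat h$ and $\hat s$ with $F$ in place of $\hat F$. Write $\tilde h=h+\xi+\zeta$, where
$$\xi(x)=\frac1n\sum_lS(x-X_l)\{I\{X_l<x\}-F(x)\}-\kappa_0*f(x),$$
$$\zeta(x)=\frac1n\sum_l\kappa_1(x-X_l)-\kappa_1*f(x)+\beta*G(x).$$
Since $S*f=0$, we have $E\xi=0$. Define $e$ by $\tilde s=s+\xi/D+e-\nu F$.

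*Step 1: the main term.* The function $S^2-N$ is a sum of fewer than $N^2$ exponentials whose frequencies are zeros of $\psi$. By (3),
$$nE\xi^2(x)\le\int S^2(x-y)\{I\{y<x\}-F(x)\}^2f(y)dy\le NF(x)\{1-F(x)\}+CN^2f(x).$$
As $\int F(1-F)f=1/6$,
$$E\int\frac{\xi^2f}{D^2}\le\frac N{6n\rho_1^2}+\frac{CN^2}{n\rho}. \tag{12}$$

*Step 2: the bias.* Let $\tau(t)=(1-|t|/(2\gamma))_+$ and $g=\mathcal F\tau$. Then $0\le g\le2\gamma$ and $\int g=2\pi$. Since $g\ge0$, and $|\psi|^2\ge1/2$ on the support of $\tau$ for large $n$,
$$\int\tau(t-t_k)|\mathcal FG(t)|^2dt\le\int\tau|\mathcal FG|^2\le2\iint g(x-y)f(x)f(y)\,dx\,dy .$$
By symmetry, restricting to $f(y)\le f(x)$ loses at most a factor of two. The right side is therefore at most $4\int f\min(2\gamma,2\pi f)\le Cn^\eta Y$.

There are $O(\log n)$ removed intervals, and $e^{-t^2}\le2e^{-a^2}$ on each. By Lemma 2,
$$\|\beta*G\|_2^2/\rho\lesssim n^{-2\eta}Y/(Q\rho)+1/n.$$
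If $Q=n\rho^2$, the first term is at most $n^{-2\eta}\lambda$, because $Y\le\rho$. If $Q=\sqrt n$, it equals $n^{-\eta}\nu Y$. Adding the variance bound $\|\kappa_1\|_2^2/(n\rho)$ gives
$$E\|\zeta\|_2^2/\rho\lesssim n^{-\eta}(\lambda+\nu Y). \tag{13}$$

*Step 3: the ratio.* Let $\Omega$ be the event that $\|\hat f-f\|_\infty\le\rho_1/2$ and $\|\xi\|_\infty\le\rho_1$. Since $\rho\ge n^{\delta-1/2}$, the following two estimates show that $P(\Omega^c)=O(n^{-c})$ for every $c$.

First, Fourier inversion and the Minkowski and Marcinkiewicz–Zygmund inequalities bound each moment norm of $\|\hat f-f\|_\infty$ by $O(n^{-1/2}\log n)$. Second,
$$\|\xi\|_\infty\le2\sum_k\sup_x\Big|n^{-1}\sum_le^{it_kX_l}I\{X_l<x\}-B_k(x)\Big|.$$
The real and imaginary parts of each empirical sum are differences of nondecreasing processes. Their means grow by at most $1/n$ between successive $j/n$-quantiles of $F$, and Hoeffding's inequality applies at those quantiles.

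Now
$$e=\{\zeta+(s+\xi/D)(D-\hat D)\}/\hat D .$$
On $\Omega$ we have $\hat D\ge D/2$ and $|s+\xi/D|\lesssim1$. Everywhere, $\int e^2D\le n^C$, because $|\xi|\le2N$ and $\|\zeta\|_2+\|\hat f-f\|_2\le n$. By (13) and $E\|\hat f-f\|_2^2\lesssim1/n$,
$$E\int e^2D\lesssim n^{-\eta}(\lambda+\nu Y). \tag{14}$$

*Step 4: the rank shrinkage.* The function $q$ is the derivative of $p+\varphi*\{(b^2/8-z^2/2)u(z)\}$. Hence $h=H'$ for a function $H$ with $f\le H\le(1+b^2/8)f$.

Put $W_0=(1-H/\rho_1)_+$ and $\Psi(y)=\int_0^y(1-z/\rho_1)_+dz\ge\min(y,\rho_1)/2$. Integration by parts gives
$$\int FhW_0=-\int f\,\Psi(H)\le-Y/2.$$
Also $0\le W-W_0\le\min(W,Cf/\rho_1)$, so $\int|h|(W-W_0)\le C\sqrt\Sigma$ by the Schwarz inequality. Therefore
$$2\nu\int FhW\le-\nu Y+\eta\Sigma+C\nu^2. \tag{15}$$

Apply Lemma 1 to $\tilde s$, using (15) and $E\xi=0$. The terms in $\Sigma$ cancel, leaving
$$J(\rho,G)-E\Gamma(\tilde s,G)\le(1+\eta)E\int\frac{\xi^2f}{D^2}+CE\int e^2D+C\nu^2-\nu Y .$$
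For large $n$, the last term absorbs the multiple of $\nu Y$ in (14). By (12), uniformly in $G$,
$$J(\rho,G)-E\Gamma(\tilde s,G)\le\Big\{\frac{1+\eta}{(1-\eta)^2}+o(1)\Big\}\frac{N\lambda}6. \tag{16}$$

*Step 5: the actual estimator.* Omitting one observation changes $\hat f$, $\hat h$ and $\hat F$ by $\lesssim1/n$. The difference $\tilde h-\hat h$ is the product of the centered averages $\hat F-F$ and $n^{-1}\sum_lS(x-X_l)$, so its second moment is $\lesssim n^{-2}$.

Furthermore $\sup_xE(\tilde h/\hat D)^2\lesssim1$. Indeed, on $\Omega$ we have $|\tilde h|/\hat D\le2|s|+1+|\zeta|/\rho_1$, and Lemma 2 gives $E\zeta^2(x)\lesssim1/n+\gamma^2e^{-a^2}\lesssim\rho^2$. Off $\Omega$, use $|\tilde h|/\hat D\lesssim1/\rho$. The identity
$$\hat s_{[j]}-\tilde s=\frac{\hat h_{[j]}-\tilde h+(\tilde h/\hat D)(\hat D-\hat D_{[j]})}{\hat D_{[j]}}-\nu(\hat F_{[j]}-F)$$
now shows that $d_n^2=\sup_{j,x}E\{\hat s_{[j]}(x)-\tilde s(x)\}^2\lesssim(n\rho)^{-2}$.

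Since $\hat s_{[j]}$ is independent of $(\theta_j,Z_j)$, this pair may be replaced by an independent copy in computing the risk, as in Section 5 of Zhang (1997). Minkowski's inequality gives
$$\sqrt{R_n}\le\{\sigma^2-E\Gamma(\tilde s,G)\}^{1/2}+d_n.$$
The quantity in braces is bounded by (16), and $d_n=o(\lambda)$. So the bound (16) also holds for $R_n-\sigma^2+J(\rho,G)$. Finally, $N\sim ab/\pi$ and $a^2\le\{1+3\eta/(2\delta)\}\log Q$. Letting $\eta\to0$ completes the proof. ∎

## 6. Proofs of Theorems 2–4

**Proof of Theorem 4.** For (i), apply Lemma 5 with $L=\sqrt n$ to any fixed finite symmetric set of simple zeros.

For (ii), let $t$ be the zero, and put $\ell=(n\rho)^{1/(2r-1)}$, $M=\lceil1/(\rho\ell)\rceil$ and $L=M\ell$. The assumptions say that $\ell\to\infty$ and $\rho\ell^{r-1}\to0$, so $L\sim1/\rho$. Take $G_0$ as in Section 4 and a real nonzero $v\in C_c^\infty(0,1)$. For $1\le j\le M$ let $U_j$ have density $\operatorname{Re}\{e^{-it\theta}v_j(\theta)\}$, where
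$$v_j(\theta)=\frac\alpha L\Big(v+\frac{iv'}{t\ell}\Big)(\theta/\ell-j+1).$$
These measures have mass zero and disjoint supports in $[0,L]$. For a small constant $\alpha$ they satisfy $\sum|U_j|\le G_0/2$.

Let $P_r$ be as in (2), and let $\tilde P$ be the corresponding $(r-1)$-fold integral of $e^{itz}q(z)$. The moment assumption makes $(1+|z|)(|P_r|+|\tilde P|)$ integrable. Also $|\int\tilde P|=|\psi^{(r)}(t)|/(r-1)!>0$. Integration by parts gives
$$f_j=\operatorname{Re}\{e^{-itx}(P_r*v_j^{(r)})\},\qquad h_j=\operatorname{Re}\{e^{-itx}(\tilde P*v_j^{(r-1)})\}.$$
By (8) and Minkowski's inequality, $\|P_r*g\|^2+\|\tilde P*g\|^2\le CL\|g\|_2^2$ for $g$ supported in $[0,L]$. Thus $\|f_j\|^2\le C\alpha^2\ell^{1-2r}/L$, and we may take $d_j=C\alpha^2\ell^{3-2r}/L$.

As $\ell\to\infty$, $\tilde P*v_j^{(r-1)}$ equals $(\int\tilde P)v_j^{(r-1)}$ up to a relative $L^2$ error $o(1)$. The Riemann–Lebesgue lemma then gives $\|h_j\|_2^2\ge c\alpha^2\ell^{3-2r}/L^2$. By (7) and (10),
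$$\epsilon_n(\rho)\ge(c\alpha^2-C\alpha^4)\ell^{2-2r}-C\rho^2.$$
For small $\alpha$ this proves (ii). ∎

**Proof of Theorem 2.** The lower bound is Theorem 4(ii). For the upper bound use (5) with $T(v)\le1$ and $\ell_v=(nv)^{1/(2r-1)}$. ∎

**Proof of Theorem 3.** *Upper bounds.* By the conditional Jensen inequality,
$$J(0,G)-J(\rho,G)\le\int_{f<\rho}h^2/f\le(\log n)^2T(\rho)+EZ_1^2I\{|Z_1|>\log n\}.$$
For $v\ge1/n$ and $G\in\mathcal G_m$, we have $T(v)\le2mv\log n+P\{|Z_1|>\log n\}\lesssim mv$. Similarly $T(v)\lesssim v$ on $\mathcal G_{\exp}$. Parts (i) and (iii) follow from (4) with $\rho=n^{-1/2}$.

For (ii), use (5) with $\rho=(mn)^{-1/2}$ and $\ell_v=(v/\rho)^{2/3}$. Each summand is $\lesssim(v/\rho)^{-1/3}\sqrt{m/n}$.

*Lower bounds.* We place a light comb between heavy atoms that hide its ends. For an integer $\ell\ge(\log n)^{2/3}$ and $x_j=jb/2$, let
$$U_0=\sum_{j=0}^\ell\delta_{x_j},\quad U_1=\sum_{j=0}^\ell(-1)^j(j/\ell)^{r-1}\delta_{x_j}-c_\ell\delta_0,\quad U_2=\sum_{j=-1}^1(\delta_{x_j}+\delta_{x_{\ell+j}}).$$
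Here $0^0=1$, and $c_\ell\in[-1,1]$ makes the mass of $U_1$ zero.

For $\omega\in\{\pm1\}^M$, form $G_\omega$ from $M$ blocks. The $l$-th block is $\lambda U_2+\alpha(4U_0+\omega_lU_1)$ translated by $(l-1)\ell b$, and the remaining mass is put at zero. We take $\alpha=c_1\sqrt{\lambda/n}$ with $c_1$ small, and require
$$\lambda\ge1/n,\qquad M\{6\lambda+4(\ell+1)\alpha\}\le1. \tag{17}$$

Since $\mathcal F(u^{*r})$ vanishes to order $r$ at every $t_k$, Poisson summation gives
$$\sum_{j\in\mathbb Z}(-1)^jP(j)\,u^{*r}(x-x_j)=0\quad\text{a.e.} \tag{18}$$
for polynomials $P$ of degree less than $r$. The same holds with $p$ in place of $u^{*r}$.

Thus $u^{*r}*U_1$ is bounded and vanishes except within $rb/2$ of $x_0$ and $x_\ell$. There $u^{*r}*U_2\ge c$. Convolution with $\varphi$ does not increase chi-square divergence. Hence, if $\omega$ and $\omega'$ differ in one sign,
$$\int(f_\omega-f_{\omega'})^2/f_\omega\le C\alpha^2/\lambda=Cc_1^2/n.$$
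For small $c_1$ the two laws of the sample have total variation distance at most $1/2$.

On the middle third $I_l$ of the $l$-th block, up to errors $O(e^{-c\ell^2})$,
$$f_\omega=8\alpha/b,\qquad h_\omega=4\alpha\sum_{j\in\mathbb Z}q(x-x_j)+\omega_l\alpha\ell^{1-r}\Pi(x),$$
where, by (18),
$$\Pi(x)=\sum_{j\in\mathbb Z}(-1)^jj^{r-1}q(x-x_j)=(2/b)^{r-1}\sum_{j\in\mathbb Z}(-1)^j(x_j-x)^rp(x-x_j).$$
The function $\Pi$ has period $b$. It is not zero, since its Fourier coefficient at $t_1$ is a nonzero multiple of $\psi^{(r)}(t_1)$. The errors are $o(\alpha\ell^{1-r})$. So if only the $l$-th sign differs, the functions $s_\omega=h_\omega/f_\omega$ satisfy
$$\int_{I_l}(s_\omega-s_{\omega'})^2\min(f_\omega,f_{\omega'})\ge c\alpha\ell^{3-2r}. \tag{19}$$

We finish by Assouad's argument. The EB regret in one coordinate is $E\int(\hat s-s_\omega)^2f_\omega$, with $\hat s$ depending on the other observations. The contributions of $I_l$ under $\omega$ and $\omega'$ add up to at least a quarter of the left side of (19). The average regret is therefore at least $cM\alpha\ell^{3-2r}$.

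This bound also applies to the compound problem over $\mathcal G_m$, $m\ge M(\ell+3)$, because $J(0,\cdot)$ is convex and sampling creates no new atoms. The following choices satisfy (17) for large $n$ and give the three assertions.

(i) Take $M=1$, $\ell=m-3$ and $\lambda=1/12$.

(ii) Take $\ell=\lceil(\log n)^{2/3}\rceil$, $M=\lfloor m/(\ell+3)\rfloor$ and $\lambda=1/(12M)$.

(iii) Take $\ell=\lceil(\log n)^{2/3}\rceil$, $M=1$ and $\lambda=e^{-\ell b}=n^{-o(1)}$. Then $\int e^{|\theta|}dG_\omega\to1$, so $G_\omega\in\mathcal G_{\exp}$. ∎

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615-649.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Fox, R. J. (1978). Solutions to empirical Bayes squared error loss estimation problems. *Ann. Statist.* **6**, 846-853.

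Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35**, 1535-1558.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647-1684.

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

Nogami, Y. (1981). The set-compound one-stage estimation in the nonregular family of distributions over the interval $[\theta,\theta+1)$. *Ann. Inst. Statist. Math.* **33**, 67-80.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.* **23**, 374-420.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

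Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738-762.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* **12**, 162-165.

Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. *Statist. Neerlandica* **65**, 275-296.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7**, 181-193.
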